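\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xh}{\hat{x}}

\title{Tight Bounds for the Test Error of Incremental Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest test error that can be guaranteed with $n$
i.i.d.\ examples and $K$ gradient evaluations of individual losses, when
each loss is $L$-smooth and $\mu$-strongly convex and the gradient
variance at the optimum is $\sigma^2$. The bounds hold for all $n$ and
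$K$, cover randomized algorithms, and match up to universal constants.
Let $\kappa=L/\mu$ and $s=\sigma^2/(\mu\epsilon)\ge1$. A small excess
test error $\epsilon$ takes $\Theta(s+\sqrt{\kappa s})$ examples. With
$n$ above this threshold, it takes
$\Theta\big(s+\kappa^{2/3}s^{1/3}+\kappa\sqrt{s/n}
+\sqrt\kappa\log(1/\epsilon)\big)$ gradient evaluations. On
ill-conditioned problems, additional data therefore provably reduces the
work. We also show that the two standard approaches are suboptimal there
by powers of $\kappa$. Any method that queries each example once needs
$\Omega(\kappa)$ queries, and the exact minimizer of the training error
can have $\sqrt\kappa$ times the optimal excess test error. The optimal
method makes one pass over the data and uses no variance reduction.
\end{abstract}

\section{Introduction}

The goal of many learning problems is to compute
\begin{equation}\label{eq:test}
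 x^*=\arg\min_x F(x),\quad\text{with}\quad F(x)=\E f(x),\qquad
 f(x)=\frac\mu2\|x\|^2+g(x),
\end{equation}
where $g$ is the smooth convex loss of a random example. We call $F$ the
test error. The distribution of $g$ is known only through independent
draws $g_1,\dots,g_n$, and there are two usual ways to use them. The
stochastic approach takes one gradient step on each example. The
incremental approach revisits the examples in order to minimize the
training error
\begin{equation}\label{eq:train}
 \frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac\mu2\|x\|^2+g_i(x).
\end{equation}

The cost of minimizing~\eqref{eq:train} is well understood. \citet{AB}
introduced the Incremental First-order Oracle (IFO), which evaluates one
$g_i$ and its gradient at one point. They proved that deterministic
algorithms need $\Omega(n+\sqrt{n(\kappa-1)}\log(1/\epsilon))$ calls,
where $\kappa$ bounds the condition number of the $f_i$. \citet{WS16}
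proved a comparable bound for randomized algorithms, and accelerated
variance reduction attains it up to logarithmic factors \citep{LZ,AZ}.

Agarwal and Bottou singled out the test error as the issue most likely to
decide whether incremental methods are adopted. They asked whether one
can improve on the sum of an optimization error and a generalization
error. A common view, going back to \citet{BB}, is that a single pass of
stochastic gradient descent (SGD) already settles the matter. This is
correct once $n$ exceeds $\kappa$ by a logarithmic factor
\citep[see][]{MB,NSW,Stich}. However, the term $\sqrt{n\kappa}$ dominates
$n$ only when $n<\kappa$. Accelerated incremental methods were designed
for this regime, and to our knowledge their best possible test error
there was unknown.

This paper answers the question for every sample size $n$ and every
budget of $K$ calls. Let $N=\min\{n,K\}$, let $\|x^*\|\le D$, and let
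$\sigma^2$ bound the variance of $f'(x^*)$. When $\sigma\le\mu D$ and
$K\ge\sqrt\kappa$, our result says that the minimax value of
$\E F(\xh)-F(x^*)$ is of order
\begin{equation}\label{eq:simple}
 \frac{\sigma^2}{\mu N}+\frac{\kappa\sigma^2}{\mu N^2}
 +\frac{\kappa^2\sigma^2}{\mu NK^2}
 +\frac{LD^2}{N}\,e^{-\Theta(K/\sqrt\kappa)} .
\end{equation}
The third term couples data and computation multiplicatively. At accuracy
$\sigma^2/\mu$, for instance, $\kappa^{1/2}$ examples suffice, but they
require $\kappa^{3/4}$ calls. With $\kappa^{2/3}$ examples, the number of
calls falls to $\kappa^{2/3}$. We further prove that the stochastic
approach needs $\kappa$ calls at this accuracy. The minimizer
of~\eqref{eq:train} needs $\kappa^{2/3}$ examples, and the optimal
finite-sum methods spend about $\kappa^{5/6}$ calls to compute it.

The idea that more data can save time appears in \citet{BB}, \citet{SS}
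and \citet{CJ}, who compare upper bounds. \citet{DLS} prove such an
effect under a hardness assumption. Our tradeoff is unconditional in the
oracle model. Acceleration for~\eqref{eq:test} is known when the variance
is bounded at every point \citep{GL} and for least squares \citep{Jain}.
It is impossible in general when only $F$, rather than each $f$, is
strongly convex \citep{WS21}. \citet{Echo} and \citet{SSK} show benefits
of reusing examples for particular methods, and \citet{Jin} study such
reuse for the training error.

Our algorithm is assembled from familiar parts. It runs the stochastic
proximal point method \citep[see][]{AD} with inexact steps, and then
averaged SGD. Up to logarithms, the guarantee for the first part also
follows from \citet{KJ}. The main contributions are the lower bounds,
which show that this combination is optimal, and the exact rate of the
training error minimizer. The lower bounds use the chains of
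\citet{Nes04} and the random rotations and insensitive zones of
\citet{WS16}. The new element is that each example has its own chain,
which masks a signal shared by all the examples.

Section~\ref{sec:setup} states the results and Section~\ref{sec:ml}
discusses their consequences. Section~\ref{sec:proof} proves the main
theorem. The appendices treat the training error minimizer and the case
of a single function.

\section{Setup and main result}\label{sec:setup}

We work in the Hilbert space $\ell_2$ and write $g'$ for the gradient of
$g$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We assume
that $\kappa=L/\mu\ge2$, $D>0$ and $\sigma\ge0$. The letters $c,C$ and
the symbols $\lesssim,\gtrsim,\Theta$ refer to universal positive
constants.

\begin{definition}
The class $\calP$ consists of the distributions of convex
$(L-\mu)$-smooth functions $g:\ell_2\to\R$, with $g(0)$ and $g'(0)$
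integrable, for which problem~\eqref{eq:test} satisfies
\[ \|x^*\|\le D\qquad\text{and}\qquad \E\|f'(x^*)\|^2\le\sigma^2 . \]
\end{definition}

Every sample from such a distribution gives a finite sum of the kind
studied by \citet{AB}. The variance is constrained at $x^*$ only, as in
the usual analyses of SGD \citep{MB,NSW}.

\begin{definition}
An IFO algorithm with budget $(n,K)$ has access to independent draws
$g_1,\dots,g_n$ through at most $K$ calls. A call specifies $i$ and $x$
and returns $(g_i(x),g_i'(x))$. The calls and the output $\xh$ are
arbitrary measurable functions of the earlier answers and of internal
randomness. The minimax excess test error is
\[ R(n,K)=\inf_{\rm algorithms}\ \sup_{P\in\calP}\ \E F(\xh)-F(x^*). \]
\end{definition}

An algorithm sees at most $N=\min\{n,K\}$ examples. Define
\[
 S=\min\Big\{\frac{\sigma^2}{\mu N},\ \frac{\sigma D}{\sqrt N},\ LD^2\Big\},
 \qquad
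 \Delta_a=\frac{\sigma^2}{\mu^2N}+\frac{\kappa\sigma^2}{\mu^2K^2}
          +D^2e^{-aK/\sqrt\kappa}.
\]

\begin{theorem}\label{thm:main}
For all $n,K\ge1$,
\[
 c\Big(S+\frac LN\min\{D^2,\Delta_{16}\}\Big)\ \le\ R(n,K)\ \le\
 C\Big(S+\frac LN\min\{D^2,\Delta_{1/81}\}\Big).
\]
The upper bound is attained by a deterministic algorithm that stores
$O(1)$ vectors and never returns to an example after leaving it.
\end{theorem}

The term $S$ is the classical statistical error. The quantity
$\min\{D^2,\Delta_a\}$ is the squared distance within which $x^*$ can be
located. The factor $L/N$ is the curvature that $F$ may owe to examples
too rare to have been seen. Solving for the budget gives the following.

\begin{corollary}\label{cor:budget}
There are universal $c_0,C_0>0$ with the following property. Let
$0<\epsilon\le\min\{\sigma^2/\mu,\,c_0\mu D^2\}$ and
$s=\sigma^2/(\mu\epsilon)$. If $n<c_0(s+\sqrt{\kappa s})$, then
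$R(n,K)>\epsilon$ for every $K$. If $n\ge C_0(s+\sqrt{\kappa s})$, the
least $K$ with $R(n,K)\le\epsilon$ is
\[
 \Theta\Big(s+\kappa^{2/3}s^{1/3}+\kappa\sqrt{\frac sn}
 +\sqrt\kappa\,\log\frac{\mu D^2}{\epsilon}\Big).
\]
\end{corollary}

\paragraph{Comparison with stochastic gradient methods:}
SGD reaches error $\epsilon$ in $O(s+\kappa\log(LD^2/\epsilon))$ calls
\citep{Stich}. The next result shows that momentum, averaging and
mini-batches cannot remove the term $\kappa$. To do so, an algorithm has
to query some example many times.

\begin{theorem}\label{thm:p}
Suppose that an IFO algorithm with budget $(n,K)$ calls each example at
most $p\ge1$ times, and that $Kp\le\kappa/2048$. Then there is
$P\in\calP$, with $f'(x^*)=0$ almost surely, for which
$\E F(\xh)-F(x^*)\ge LD^2/(16N)$.
\end{theorem}

The rate $LD^2/N$ is the one that SGD obtains with no strong convexity.
The threshold is sharp for $p\le\sqrt\kappa$: when $\sigma=0$,
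Lemma~\ref{lem:update} below halves the expected squared distance to
$x^*$ in $O(\kappa/p)$ calls, using $p$ calls on each fresh example.

\paragraph{Comparison with training error minimization:}
SAG, SVRG, SAGA and their accelerated variants all converge to the
minimizer $\xh_n$ of~\eqref{eq:train}. Its worst-case test error can also
be determined.

\begin{theorem}\label{thm:erm}
For all $n\ge1$,
\[
 \sup_{P\in\calP}\ \E F(\xh_n)-F(x^*)=
 \Theta\Big(\frac{\sigma^2}{\mu n}
 \min\Big\{\kappa,\Big(1+\frac\kappa n\Big)^2\Big\}\Big).
\]
The lower bound is attained by quadratic losses.
\end{theorem}

For large $K$, Theorem~\ref{thm:main} gives
$R(n,K)\lesssim\frac{\sigma^2}{\mu n}(1+\kappa/n)$. For $n\le\kappa$,
minimizing the training error thus loses a factor of order
$\min\{n,\kappa/n\}$ or more. This contrasts with strongly convex losses
parameterized by a Lipschitz constant, for which $\xh_n$ has the optimal
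rate \citep{SSSS}. The failures of $\xh_n$ exhibited by \citet{SSSS} and
\citet{Feldman} concern classes without strong convexity.

\section{Consequences for optimization in machine learning}\label{sec:ml}

The comparison between methods depends on the position of
$s=\sigma^2/(\mu\epsilon)$ relative to $\kappa$. We assume the conditions
of Corollary~\ref{cor:budget} and ignore logarithms in this discussion.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Approach & Examples & IFO calls\\
\midrule
One call per example & $\kappa$ & $\kappa$\\
Training error minimization & $\kappa^{2/3}s^{1/3}$
   & $\kappa^{5/6}s^{1/6}$ $^{\dagger}$\\
Optimal, with the fewest examples & $\kappa^{1/2}s^{1/2}$
   & $\kappa^{3/4}s^{1/4}$\\
Optimal, with the fewest calls & $\kappa^{2/3}s^{1/3}$
   & $\kappa^{2/3}s^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Resources needed for excess test error $\epsilon$ when
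$1\le s\le\kappa$. $^\dagger$This entry is the cost $\sqrt{n\kappa}$ of an
optimal finite-sum method. All other entries have matching upper and lower
bounds.}
\label{tbl}
\end{table}

\paragraph{Problems with $s\ge\kappa$:}
All the approaches need about $s$ examples and $s$ calls. SGD is optimal,
and variance reduction cannot improve the order of the worst-case test
error.

\paragraph{Problems with $s\ll\kappa$:}
The approaches separate as in Table~\ref{tbl}. Between the last two rows,
the optimal budgets follow the curve $nK^2=\Theta(\kappa^2s)$, so that
four times as much data halves the work. No algorithm is optimal in both
resources at once. Minimizing the training error is wasteful in the worst
case: the examples that it requires could be used to reach the same test
error with $O(1)$ calls per example on average.

\paragraph{Global smoothness and curvature:}
\citet{AB} stress that the averaged objective can be much better
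conditioned than its terms, and ask whether incremental methods can
exploit this on random data. For the test error, the answer is as
follows.

\begin{corollary}\label{cor:global}
Restrict $\calP$ to the distributions whose $F$ is $\mu_F$-strongly
convex and $L_F$-smooth, where $\mu\le\mu_F$ and $12\mu_F\le L_F\le L$.
Suppose that $0<\sigma\le\mu D$, $K\ge C\sqrt\kappa\log(2\mu D/\sigma)$
and $N\le L/(2\mu_F)$. Then the minimax excess test error is
\[
 \Theta\Big(\min\Big\{L_F,\frac LN\Big\}\,\frac{\sigma^2}{\mu^2}
 \Big(\frac1N+\frac{\kappa}{K^2}\Big)\Big).
\]
\end{corollary}

Global smoothness only caps the leading factor, and the local condition
number $\kappa$ remains even when $L_F/\mu_F=12$. Global curvature is of
no use until $N$ reaches the order of $L/\mu_F$. A logarithmic factor
beyond that point, SGD attains the statistical rate $\sigma^2/(\mu_FN)$
\citep{Stich}.

These are worst-case statements about black-box losses. The test error
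$F$ includes the regularizer, and the hard distributions have high
dimension. The distribution behind Theorem~\ref{thm:erm} is tuned to $n$,
and we do not claim that its gap persists at other sample sizes.

\section{Proof of main result}\label{sec:proof}

We first locate $x^*$ by giving about $\sqrt{\kappa/t}$ calls to the
$t$-th example, and then use SGD to convert a squared distance $\delta$
into a test error of order $L\delta/N+\sigma^2/(\mu N)$. We next show
that neither step can be improved. Throughout, we use
\[
 B_f(x)=f(x)-f(x^*)-\ip{f'(x^*)}{x-x^*}.
\]
This function is nonnegative and $L$-smooth, so $\|B_f'\|^2\le2LB_f$.
Therefore
\begin{equation}\label{eq:B}
 \E B_f(x)=F(x)-F(x^*),\qquad
 \|f'(x)\|^2\le2\|f'(x^*)\|^2+4LB_f(x).
\end{equation}

\subsection{An optimal algorithm}

The first lemma simulates a gradient step of size $\gamma\gg1/L$ with
$O(\sqrt{\gamma L})$ calls. Its proof is the estimate sequence argument
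of \citet{Nes04}, in the form given by \citet{Tseng}.

\begin{lemma}\label{lem:update}
Let $f$ be $L$-smooth and $\mu$-strongly convex, and let
$0<\gamma\le1/(4\mu)$. From any $x$, using $\lceil\sqrt{8\gamma L}\rceil$
gradients of $f$, one can compute a point $x^+=U(f,\gamma,x)$ such that,
for every $u$,
\[
 \|x^+-u\|^2\le\Big(1-\frac{\gamma\mu}2\Big)\|x-u\|^2
 -2\gamma\ip{f'(u)}{x-u}+4\gamma^2\|f'(u)\|^2 .
\]
\end{lemma}

\begin{proof}
Let $k=\lceil\sqrt{8\gamma L}\rceil$, $\lambda_j=4\gamma j/(k(k+1))$ and
$\Lambda_j=\sum_{i\le j}\lambda_i$. Then $\Lambda_k=2\gamma$ and
$L\lambda_j^2\le\Lambda_j$. Starting from $y_0=z_0=x$, compute for
$j=1,\dots,k$
\[
 q_j=\frac{\Lambda_{j-1}y_{j-1}+\lambda_jz_{j-1}}{\Lambda_j},\quad
 z_j=x-\frac{\sum_{i\le j}\lambda_if'(q_i)}{1+\Lambda_j/(2\gamma)},\quad
 y_j=\frac{\Lambda_{j-1}y_{j-1}+\lambda_jz_j}{\Lambda_j},
\]
and return $x^+=z_k$.

Let $l_j\le f$ be the tangent of $f$ at $q_j$, and let
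$h(u)=\|u-x\|^2/(4\gamma)$. The point $z_j$ minimizes
$\psi_j(u)=\frac12\|u-x\|^2+\sum_{i\le j}\lambda_i(l_i+h)(u)$. We claim
that $\psi_j(z_j)\ge\Lambda_j(f+h)(y_j)$. This is clear for $j=0$. Strong
convexity of $\psi_{j-1}$, the induction hypothesis, and the identity
$z_j-z_{j-1}=(\Lambda_j/\lambda_j)(y_j-q_j)$ give
\begin{align*}
 \psi_j(z_j)&\ge\Lambda_{j-1}(l_j+h)(y_{j-1})+\lambda_j(l_j+h)(z_j)
   +\tfrac12\|z_j-z_{j-1}\|^2\\
 &\ge\Lambda_j\big[(l_j+h)(y_j)+\tfrac L2\|y_j-q_j\|^2\big]
 \ \ge\ \Lambda_j(f+h)(y_j).
\end{align*}
Now $\psi_k(z_k)+\|u-z_k\|^2=\psi_k(u)\le2\gamma f(u)+\|u-x\|^2$. Writing
$y=y_k$, we obtain
\begin{align*}
 \|x^+-u\|^2&\le\|x-u\|^2-\tfrac12\|y-x\|^2-2\gamma\big(f(y)-f(u)\big)\\
 &\le\|x-u\|^2-\tfrac12\|y-x\|^2-2\gamma\ip{f'(u)}{y-u}-\gamma\mu\|y-u\|^2 .
\end{align*}
To conclude, use
$-2\gamma\ip{f'(u)}{y-x}\le\frac14\|y-x\|^2+4\gamma^2\|f'(u)\|^2$ and
$\frac14\|y-x\|^2+\gamma\mu\|y-u\|^2\ge\frac{\gamma\mu}2\|x-u\|^2$.
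\end{proof}

\begin{proposition}\label{prop:locate}
If $K\ge72\sqrt\kappa$, then $2K/3$ calls on the first
$1+\lfloor n/3\rfloor$ examples suffice to find $\tilde x$ with
$\E\|\tilde x-x^*\|^2\le C\Delta_{1/81}$.
\end{proposition}

\begin{proof}
Starting from $0$, apply $U(f_1,1/(4\mu),\cdot)$ a total of
$\lfloor K/(9\sqrt\kappa)\rfloor$ times, and call the result $x_0$. This
costs at most $K/3$ calls. Let $u$ minimize $f_1$, so that
$\|u-x^*\|\le\|f_1'(x^*)\|/\mu$. Each application multiplies the squared
distance to $u$ by at most $7/8$. Hence
$\|x_0-u\|^2\le e^{-K/(81\sqrt\kappa)}\|u\|^2$, and
\[
 \delta_0:=\E\|x_0-x^*\|^2\le2D^2e^{-K/(81\sqrt\kappa)}+8\sigma^2/\mu^2 .
\]
If $n\le2$, we return $x_0$. Otherwise let
$m=\lfloor\min\{n/3,\,K/6,\,K^2/(72^2\kappa)\}\rfloor\ge1$, and set
\[
 x_t=U(f_{t+1},\gamma_t,x_{t-1}),\qquad
 \gamma_t=\frac4{\mu(t+15)},\qquad t=1,\dots,m .
\]
This costs at most $m+12\sqrt{\kappa m}\le K/3$ calls. The vector
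$f_{t+1}'(x^*)$ has mean zero and is independent of $x_{t-1}$. By
Lemma~\ref{lem:update} with $u=x^*$, the errors
$\delta_t=\E\|x_t-x^*\|^2$ satisfy
\[
 (t+15)(t+14)\,\delta_t\le(t+14)(t+13)\,\delta_{t-1}+64\sigma^2/\mu^2 .
\]
Summing gives
$\delta_m\le2D^2e^{-K/(81\sqrt\kappa)}+C\sigma^2/(\mu^2m)$. Since
$1/m\lesssim1/N+\kappa/K^2$, we can take $\tilde x=x_m$.
\end{proof}

The next lemma is standard \citep[see][]{Stich}.

\begin{lemma}\label{lem:sgd}
Let $\E\|x_1-x^*\|^2\le\delta$. With one call on each of $T$ examples
independent of $x_1$, averaged SGD started at $x_1$ achieves either of
the expected excess test errors
\[
 \frac{4L\delta}T+\frac{8\sigma^2}{\mu T}\qquad\text{and}\qquad
 \frac{4L\delta}T+3\sigma\sqrt{\frac\delta T}.
\]
\end{lemma}

\begin{proof}
Let $\delta_t=\E\|x_t-x^*\|^2$. For a step size $\eta_t\le1/(4L)$, strong
convexity and~\eqref{eq:B} give
\[
 \E F(x_t)-F(x^*)\le(\eta_t^{-1}-\mu)\delta_t-\eta_t^{-1}\delta_{t+1}
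 +2\eta_t\sigma^2 .
\]
For the first bound, take $\eta_t=2/(\mu(t+8\kappa))$ and average
$x_1,\dots,x_T$ with weights $t+8\kappa-1$. The weighted sum of the
right-hand sides telescopes to at most $32\mu\kappa^2\delta+4T\sigma^2/\mu$,
and the total weight is at least $\max\{8\kappa T,T^2/2\}$. For the
second, take $\eta_t=\min\{1/(4L),\sqrt{\delta/T}/\sigma\}$ and uniform
weights.
\end{proof}

\subsection{From distance to test error}

Rare examples are a familiar source of statistical lower bounds
\citep{SST,WS21}. Here we center a rare loss at $x^*$ itself. It adds no
noise, and it magnifies any error in locating $x^*$, including an error
due to limited computation.

\begin{lemma}\label{lem:rare}
Let $P\in\calP$ have minimizer $x^*$, and let $0<\pi\le1/(2N)$. Let $P'$
draw $f(x)=\frac L2\|x-x^*\|^2$ with probability $\pi$, and draw from $P$
otherwise. Then $P'\in\calP$, and any algorithm with budget $(n,K)$ has
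expected excess test error at least $\frac{\pi L}4\,\E_P\|\xh-x^*\|^2$
under $P'$.
\end{lemma}

\begin{proof}
The minimizer is unchanged and the variance there does not increase, so
$P'\in\calP$. The excess test error of $x$ under $P'$ is at least
$\frac{\pi L}2\|x-x^*\|^2$. Generate a sample from $P'$ by drawing a
sample from $P$ and replacing each example independently with probability
$\pi$. The run on the original sample visits at most $N$ examples.
Conditionally on that run, none of them is replaced with probability at
least $1/2$, and then the two runs have the same output.
\end{proof}

\subsection{Construction of a masked loss}

We want a loss that is linear near $x^*$, but whose slope there can be
learned only after many calls. For $\omega>0$, let $H_\omega(t)$ equal
$0$ for $t\le0$, $t^2/(2\omega)$ for $0\le t\le\omega$, and $t-\omega/2$
for $t\ge\omega$.

\begin{definition}\label{def:mask}
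Fix an integer $J\ge0$, numbers $r,\beta,\omega_1,\dots,\omega_J>0$ and
vectors $v_1,\dots,v_{J+1}$. Let $\nu(x)=\sqrt{r^2+\|x\|^2}$ and
$a_j=v_j-v_{j+1}$. For $0\le k\le J$, let
\[
 g^{(k)}(x)=-\ip{v_{k+1}}x
 +\sum_{j=1}^kH_{\omega_j}\big(\omega_j+\beta\nu(x)-\ip{a_j}x\big)
 +\sum_{j=k+1}^J\Big(\frac{\omega_j}2+\beta\nu(x)\Big).
\]
The masked loss is $g=g^{(J)}$. Note that $g^{(k)}$ involves only
$v_1,\dots,v_{k+1}$.
\end{definition}

\begin{lemma}\label{lem:mask}
The masked loss has the following properties.
\begin{itemize}
\item[(i)] It is convex with Lipschitz gradient. Along any line with unit
direction $z$, its second derivative is almost everywhere at most
$J\beta/r+\sum_j2(\beta^2+\ip{a_j}z^2)/\omega_j$.
\item[(ii)] If $\ip{a_j}x\ge\omega_j+\beta\nu(x)$ for all $j$, then
$g'(x)=-v_{J+1}$.
\item[(iii)] If $\ip{a_j}x\le\beta\|x\|$ for all $j>k$, then $g$ and
$g^{(k)}$ have the same value and gradient at $x$.
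\end{itemize}
\end{lemma}

\begin{proof}
Each $H_\omega$ is convex and nondecreasing, and $\nu$ is convex. The
bound in (i) follows from $0\le H_\omega'\le1$, $H_\omega''\le1/\omega$,
$\|\nu'\|\le1$ and $\nu''\preceq I/r$. In (ii), the argument of every
$H_{\omega_j}$ is nonpositive. In (iii), the terms with $j>k$ are in
their linear range, and $v_{J+1}+\sum_{j>k}a_j=v_{k+1}$.
\end{proof}

For a convex function, a uniform bound on second derivatives along lines
is a bound on the smoothness constant. The hypothesis of (iii) is
invariant under scaling of $x$, which lets us handle unbounded queries.
We verify it with the following fact.

\begin{lemma}\label{lem:hide}
Let $y_1,\dots,y_k,a$ be random vectors in $\R^d\subset\ell_2$, with
$k<d$ and $\|a\|\le A$, whose joint law is invariant under orthogonal
maps of $\R^d$. Let $\Pi$ project onto the span of the $y_i$, and let
$x\in\ell_2$ be a measurable function of the $y_i$. Then, for $\eta>0$,
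\[
 \Pr\big(\ip ax>(\|\Pi a\|+\eta)\|x\|\big)\le\frac{A^2}{\eta^2(d-k)} .
\]
\end{lemma}

\begin{proof}
Given the $y_i$, the law of $a-\Pi a$ is rotation invariant in a subspace
of dimension at least $d-k$. The conditional second moment of
$\ip{a-\Pi a}x$ is thus at most $A^2\|x\|^2/(d-k)$. Apply Chebyshev's
inequality.
\end{proof}

\subsection{Lower bounds on the distance}

\begin{proposition}\label{prop:dist}
Fix an algorithm with budget $(n,K)$. In each of the following cases
there is $P\in\calP$ such that $F$ is $6\mu$-smooth and
$\E\|\xh-x^*\|^2\ge r^2/2$.
\begin{itemize}
\item[(a)] $r^2=\min\{D^2,\sigma^2/(16\mu^2N)\}$. Here the functions $g$
are linear.
\item[(b)] $r^2=\min\{D^2,2^{-17}\kappa\sigma^2/(\mu^2K^2)\}$, provided
that $K\le\kappa/4096$.
\item[(c)] $r=D$, provided that each example is called at most $p$ times
and $Kp\le\kappa/2048$. Here $f'(x^*)=0$ almost surely.
\end{itemize}
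\end{proposition}

\begin{proof}
We may assume that $r>0$.

\emph{The distribution.} Take $J=0$ in case (a),
$J=\lfloor\kappa/(4096K)\rfloor$ in case (b), and $J=p$ in case (c). When
$J\ge1$, set
\[
 b=\frac{\mu r}J,\qquad \alpha^2=\frac{L\mu r^2}{32J},\qquad
 \beta=\frac b4,\qquad \omega_j=\frac{br}2 .
\]
Let $\tau$ equal $\sigma$, $\min\{\sigma,\alpha\}$ and $0$ in the three
cases respectively. For a unit vector $u\in\R^d$, the distribution $P_u$
draws a uniformly random orthonormal family $w_1,\dots,w_{J+1}$ in the
orthogonal complement of $u$ in $\R^d$. It returns the masked loss with
\[
 v_j=\big(\mu r+(J+1-j)b\big)u+\alpha w_j\quad(j\le J),\qquad
 v_{J+1}=\mu ru+\tau w_{J+1}.
\]
Thus $a_j$ is $bu$ plus a combination of $w_j$ and $w_{j+1}$ whose
coefficients are at most $\alpha$ in absolute value.

At $x=ru$ we have
$\ip{a_j}x=br\ge(\frac12+\frac{\sqrt2}4)br=\omega_j+\beta\nu(x)$.
Lemma~\ref{lem:mask}(ii) gives $f'(ru)=-\tau w_{J+1}$, which has mean
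zero and norm $\tau\le\sigma$. Hence $x^*=ru$.

Smoothness is trivial for $J=0$. For $J\ge1$ we have $\kappa\ge2048$, and
every unit vector $z$ satisfies
\[
 \sum_j\ip{a_j}z^2\le Jb^2+4\alpha^2,\qquad
 \sum_j\E\ip{a_j}z^2\le Jb^2+\frac{2J\alpha^2}{d-1}.
\]
By Lemma~\ref{lem:mask}(i), $g$ has smoothness constant at most
$\frac\mu2+4\mu+\frac L2\le L-\mu$, and $\E g$ has smoothness constant at
most $\frac\mu2+4\mu+o(1)$ as $d\to\infty$. So $P_u\in\calP$, and $F$ is
$6\mu$-smooth for large $d$.

\emph{A truncated run.} Draw $u$ uniformly on the sphere, draw $n$
examples from $P_u$, and condition on the internal randomness of the
algorithm. In the truncated run, a call to an example that has already
been called $k$ times is answered with its function $g^{(k')}$, where
$k'=\min\{k,J\}$. We say that this call reveals the vector $v_{k'+1}$ of
that example. Every query, and the output, is a function of the vectors
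revealed before it.

Each revealed vector is proportional to $\rho u+w$, for some number
$\rho$ and one of the vectors $w$. Let $Q$ be the sum of $\rho^2$ over
the distinct revealed vectors. We claim that $Q\le1/16$ on every run. In
case (a), $Q\le N\mu^2r^2/\sigma^2\le1/16$. When $J\ge1$, a vector $v_j$
with $j\le J$ contributes at most $(2\mu r/\alpha)^2=128J/\kappa$. In
case (c), no $v_{J+1}$ is revealed, so $Q\le128Kp/\kappa\le1/16$. In case
(b), at most $K/(J+1)\le4096K^2/\kappa$ examples reveal $v_{J+1}$, and
\[
 Q\le\frac{128KJ}\kappa+\frac{4096K^2}\kappa\cdot\frac{\mu^2r^2}{\sigma^2}
 \le\frac1{32}+\frac1{32}.
\]

Let $\Pi$ project onto the span of the vectors revealed up to some time.
Call $a_j$ hidden if the vector $v_j$ of its example is not yet revealed.
Suppose for a moment that $u$ and the vectors $w$ of all examples are
exactly orthonormal. The vectors $\rho u+w$ then have Gram matrix
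$I+\boldsymbol\rho\boldsymbol\rho^\top$, where $\boldsymbol\rho$ lists
their coefficients, and they are orthogonal to all the other vectors $w$.
Therefore
\begin{equation}\label{eq:proj}
 \|\Pi u\|^2=\frac{\|\boldsymbol\rho\|^2}{1+\|\boldsymbol\rho\|^2}\le\frac1{17},
 \qquad \|\Pi a_j\|^2\le\frac{b^2}{17}\quad\text{for every hidden }a_j .
\end{equation}
In fact, the inner products between vectors $w$ of different examples
tend to zero in probability as $d\to\infty$. The number of possible
sequences of called indices is finite and independent of $d$, and the
limiting Gram matrices are nonsingular. Hence the bounds~\eqref{eq:proj}
hold up to $o(1)$, for all these sequences together, with probability
tending to one.

For each fixed sequence of indices, the revealed vectors, $u$ and the
$a_j$ have an orthogonally invariant joint law. Apply
Lemma~\ref{lem:hide} and a union bound, noting that $1/\sqrt{17}<1/4$.
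With probability tending to one, uniformly over algorithms, every query
$x$ of the truncated run satisfies $\ip{a_j}x\le\beta\|x\|$ for all $a_j$
hidden at that time, and the output satisfies $\ip u\xh\le\|\xh\|/4$.

\emph{Conclusion.} On this event, Lemma~\ref{lem:mask}(iii) and induction
over the calls show that the truncated run is the true run. Moreover,
\[
 \|\xh-ru\|^2\ge\|\xh\|^2-\tfrac r2\|\xh\|+r^2\ge\tfrac{15}{16}r^2 .
\]
For large $d$, the average over $u$ of $\E\|\xh-x^*\|^2$ exceeds $r^2/2$,
so some $P_u$ has the required property.
\end{proof}

The exponential term is the classical bound for a single function.
Appendix~\ref{app:single} proves the version that we need.

\begin{proposition}\label{prop:single}
For any algorithm with budget $(n,K)$, there is $P\in\calP$, supported on
one function, such that
$\E\|\xh-x^*\|^2\ge\frac15D^2e^{-16K/\sqrt\kappa}$.
\end{proposition}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:p}}

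We start with the upper bound. Suppose that $K\ge72\sqrt\kappa$ and
$\Delta_{1/81}\le D^2$. Then $\sigma^2\le\mu^2ND^2$, so
$S=\sigma^2/(\mu N)$. Compute $\tilde x$ as in
Proposition~\ref{prop:locate}. If $n\le2$, return $\tilde x$ and use the
$L$-smoothness of $F$. Otherwise run SGD from $\tilde x$ on
$\lfloor N/3\rfloor$ fresh examples, and use the first bound of
Lemma~\ref{lem:sgd}. This procedure does not need to know $\sigma$ or
$D$.

In all other cases, $\min\{D^2,\Delta_{1/81}\}\ge D^2/3$. We can return
$0$, with error at most $LD^2/2$, or apply either bound of
Lemma~\ref{lem:sgd} with $x_1=0$, $\delta=D^2$ and $T=N$. The best of
these three guarantees is at most $4LD^2/N+8S$.

We turn to the lower bound. For $\lambda\in[\mu,L]$,
Proposition~\ref{prop:dist}(a) with $\lambda$ in place of $\mu$ produces
losses $f$ with Hessian $\lambda I$, which are admissible in $\calP$.
Hence $R(n,K)\gtrsim\min\{\lambda D^2,\sigma^2/(\lambda N)\}$. Taking for
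$\lambda$ the point of $[\mu,L]$ nearest to $\sigma/(D\sqrt N)$ gives
$R(n,K)\gtrsim S$.

Next, Propositions~\ref{prop:dist}(a), \ref{prop:dist}(b)
and~\ref{prop:single} show that every algorithm has a distribution with
$\E\|\xh-x^*\|^2\gtrsim\min\{D^2,\Delta_{16}\}$. Case (b) is not needed
when $K>\kappa/4096$, because then $\kappa/K^2\le4096/N$.
Lemma~\ref{lem:rare} with $\pi=1/(2N)$ now gives
$R(n,K)\gtrsim(L/N)\min\{D^2,\Delta_{16}\}$. This proves
Theorem~\ref{thm:main}. The same lemma, applied to
Proposition~\ref{prop:dist}(c), proves Theorem~\ref{thm:p}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
Since $\sqrt{\kappa s}\le s+\kappa^{2/3}s^{1/3}$, the stated requirements
on $n$ and $K$ are equivalent, up to constants, to
\begin{equation}\label{eq:conditions}
 N\gtrsim s,\qquad N^2\gtrsim\kappa s,\qquad NK^2\gtrsim\kappa^2s,\qquad
 K\gtrsim\sqrt\kappa\log(\mu D^2/\epsilon).
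\end{equation}
As $s\ge1$, the third condition implies $K/\sqrt\kappa\gtrsim\log\kappa$.
With large enough constants, the conditions therefore make the upper
bound of Theorem~\ref{thm:main} at most $\epsilon$.

Conversely, let $R(n,K)\le\epsilon$. For small $c_0$, the relations
$S\lesssim\epsilon\le c_0\mu D^2$ force $N\gtrsim s$. If
$\Delta_{16}\ge D^2$, then also $N\gtrsim\kappa\mu D^2/\epsilon$, and
these two bounds imply~\eqref{eq:conditions}. Otherwise
$L\Delta_{16}/N\lesssim\epsilon$. This gives the second and third
conditions, as well as
$\log(\mu D^2/\epsilon)\le16K/\sqrt\kappa+\log(K/\kappa)+C\lesssim K/\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
The assumptions make the first two terms of $\Delta_{1/81}$ at most
$D^2$, and the third at most a constant multiple of the second. For the
upper bound, either return the point $\tilde x$ of
Proposition~\ref{prop:locate} and use $L_F$-smoothness, or apply
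Theorem~\ref{thm:main}, noting that $\mu\le L/N$. For the lower bound,
apply Lemma~\ref{lem:rare} with $\pi=\min\{L_F/(2L),1/(2N)\}$ to
Proposition~\ref{prop:dist}(a) and (b), as above. The resulting test
error has strong convexity constant at least $\pi L\ge\mu_F$ and
smoothness constant at most $6\mu+\pi L\le L_F$.
\end{proof}

\section{Discussion}

We have determined the test error that the IFO model allows for smooth
and strongly convex losses. On ill-conditioned problems, a direct
approach does better than minimizing the training error, and it also does
better than any method that queries each example once. The quantity
$\sqrt{n\kappa}$ from the finite-sum lower bound keeps a meaning here: it
is the number of calls needed to locate $x^*$ as accurately as $n\le\kappa$
examples permit, once the initial error has been forgotten. The useful
feature of the oracle is the ability to query the same example again.
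Several passes and stored gradients are not needed for the minimax rate.

Some questions remain open.
\begin{enumerate}
\item How large must the dimension be for the tradeoff to appear? Our
lower bounds let it tend to infinity, and they do not address linear
predictors, for which one gradient reveals the feature vector up to
scale.
\item Theorem~\ref{thm:erm} concerns the limit point of SAG, SVRG and
related methods. Can an accelerated variant, with early stopping and
averaging, attain~\eqref{eq:simple}?
\item With at most $p\le\sqrt\kappa$ calls per example, is the best decay
of the initial error $e^{-\Theta(Kp/\kappa)}$ at every accuracy?
Theorem~\ref{thm:p} proves this only for the first constant factor.
\end{enumerate}

\appendix

\section{Test error of the training error minimizer}

This appendix proves Theorem~\ref{thm:erm}. We write
$V=\sigma^2/(\mu n)$.

\subsection{Upper bound by stability}

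The argument is a variant of that of \citet{BE}. A factor of the form
$(1+\kappa/n)^2$ also appears in the bound of \citet{MR} for ridge
regression.

Let $\xi=\frac1n\sum_if_i'(x^*)$, so that $\E\|\xi\|^2\le\sigma^2/n$.
Strong convexity gives $\|\xh_n-x^*\|\le\|\xi\|/\mu$. By smoothness, the
expected excess test error is at most $\kappa V/2$. This settles the case
$n=1$, so let $n\ge2$.

Since $\xh_n$ has no larger training error than $x^*$,
$\frac1n\sum_iB_{f_i}(\xh_n)\le-\ip\xi{\xh_n-x^*}\le\|\xi\|^2/\mu$. By
symmetry and~\eqref{eq:B},
\[
 \E B_{f_1}(\xh_n)\le V,\qquad \E\|f_1'(\xh_n)\|^2\le2\sigma^2+4LV .
\]
Let $\tilde x_n$ be the minimizer after $f_1$ is replaced by an
independent copy $f_0$, and let $x^\circ$ minimize $\sum_{i\ge2}f_i$. This
sum has gradient $-f_1'(\xh_n)$ at $\xh_n$, so
$\|\xh_n-x^\circ\|\le\|f_1'(\xh_n)\|/((n-1)\mu)$. The same holds for
$\tilde x_n$ and $f_0$. Hence
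$\E\|\xh_n-\tilde x_n\|^2\le16(2\sigma^2+4LV)/(\mu n)^2$. Finally,
smoothness and $\|B_f'\|^2\le2LB_f$ give
$B_f(x)\le2B_f(y)+L\|x-y\|^2$. Therefore
\[
 \E F(\xh_n)-F(x^*)=\E B_{f_0}(\xh_n)
 \le2V+L\,\E\|\xh_n-\tilde x_n\|^2\le64V(1+\kappa/n)^2 .
\]

\subsection{Construction of a distribution that overfits}

Let $\lambda=(\kappa-1)/(2n)$. If $\lambda<1$, the claimed rate is
$\Theta(V)$, and the losses $g(x)=\pm\sigma x[1]$, with a uniform sign,
give error $V/2$. Assume that $\lambda\ge1$, and set
\[
 J=\Big\lfloor\min\Big\{\lambda,\frac{n+1}2\Big\}\Big\rfloor,\qquad
 m_0=1,\qquad m_j=\frac1{\sqrt{jJ}},\qquad
 \alpha_j^2=\frac{m_j}{m_{j-1}}\cdot\frac j{n-j+1},
\]
for $1\le j\le J$. Then $0<\alpha_j\le1$, $\sum_{j\ge1}m_j\le2$, and
$\binom nj\alpha_1^2\cdots\alpha_j^2=m_j$.

Let $M=2n^2$, and index coordinates by the sets $T\subset\{1,\dots,M\}$
with $|T|\le J$. An example consists of a uniform type
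$z\in\{1,\dots,M\}$ and an independent uniform sign $\chi$. Its loss is
\[
 g(x)=-\chi\sigma\,x[\emptyset]+\frac{L-\mu}4\,G_z(x),\qquad
 G_z(x)=\sum_{T\ni z}\big(x[T]-\alpha_{|T|}\,x[T\setminus\{z\}]\big)^2 .
\]
For fixed $z$, the terms of $G_z$ involve disjoint pairs of coordinates,
so $g$ is convex and $(L-\mu)$-smooth. Also $x^*=0$ and
$\|f'(0)\|=\sigma$, so this distribution belongs to $\calP$.

With probability at least $3/4$, the sampled types form a set $Z$ of size
$n$. Condition on such a set. Let $\bar\chi$ be the mean of the signs,
which is independent of $Z$ and has $\E\bar\chi^2=1/n$. Then
$\xh_n=(\sigma\bar\chi/\mu)\,\bar x$, where $\bar x$ minimizes
\[
 \tfrac12\|x\|^2+\tfrac\lambda2\sum_{z\in Z}G_z(x)-x[\emptyset].
\]
This objective couples only sets with the same $T\setminus Z$, so
$\bar x[T]=0$ unless $T\subset Z$. By symmetry and uniqueness, we can
write $\bar x[T]=\alpha_1\cdots\alpha_j\,y_j$ for $T\subset Z$ with
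$|T|=j$. In these variables the objective is
\[
 \frac12\sum_{j=0}^Jm_jy_j^2
 +\frac\lambda2\sum_{j=1}^Jjm_j(y_j-y_{j-1})^2-y_0 .
\]
Summing the optimality conditions over the indices $i\ge j$ gives
\[
 \sum_{i=0}^Jm_iy_i=1,\qquad
 \lambda jm_j(y_{j-1}-y_j)=\sum_{i=j}^Jm_iy_i\quad(1\le j\le J).
\]
If $y_J\le0$, downward induction makes every $y_j$ nonpositive, which
contradicts the first equation. So $y_J>0$, and the same induction gives
$y_0>\dots>y_J$. The first equation now yields $y_0\ge1/3$, and the
others yield $y_{j-1}\le y_j\big(1+2/(\lambda jm_j)\big)$. Since
$\sum_j2/(\lambda jm_j)\le4J/\lambda\le4$, we conclude that
$y_J\ge e^{-4}/3$.

A test example has $z\notin Z$ with probability at least $1/2$. In that
case $\bar x[T]=0$ for every $T\ni z$, and
\[
 G_z(\bar x)=\sum_{j=1}^J\alpha_j^2m_{j-1}y_{j-1}^2
 \ge\frac{y_J^2}n\sum_{j=1}^Jjm_j\ge\frac{2y_J^2J}{3n}.
\]
It follows that
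\[
 \E F(\xh_n)-F(x^*)\gtrsim\frac{\sigma^2}{\mu^2n}\cdot\frac{LJ}n
 \gtrsim V\min\Big\{\kappa,\frac{\kappa^2}{n^2}\Big\}.
\]
Because $\kappa\ge2n$, this is the claimed rate.\qed

\section{Optimization of a single function}\label{app:single}

We prove Proposition~\ref{prop:single} with a masked form of the
geometric chain of \citet{Nes04}. Let $\theta=8/\sqrt\kappa$ and
$q=e^{-\theta}$, so that $(1-q)^2/q\ge\theta^2$. Let $J=2K-1$ and $r=D$.
Choose $\zeta_1,\dots,\zeta_{2K}>0$ proportional to $q^j$, with
$\sum_j\zeta_j^2=D^2$, and set
$t_j=\mu\sum_{i>j}\zeta_i\le\mu\zeta_jq/(1-q)$. For a uniformly random
orthonormal family $w_1,\dots,w_{2K}$ in $\R^d$, let every example be the
masked loss with
\[
 v_j=\mu\sum_{i\le j}\zeta_iw_i+t_jw_j,\qquad
 \omega_j=\tfrac12t_j\zeta_j(1-q).
\]
Then $a_j=t_j(w_j-w_{j+1})$. The point $x^*=\sum_j\zeta_jw_j$ satisfies
$v_{J+1}=\mu x^*$ and $\ip{a_j}{x^*}=2\omega_j$. For every unit vector
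$z$,
\[
 \sum_j\frac{2\ip{a_j}z^2}{\omega_j}
 \le\frac{4\mu q}{(1-q)^2}\sum_j\ip{w_j-w_{j+1}}z^2
 \le\frac{16\mu}{\theta^2}=\frac L4<L-\mu .
\]
Fix a small enough $\beta>0$, independent of $d$. By
Lemma~\ref{lem:mask}(i) and (ii), $g$ is $(L-\mu)$-smooth and
$f'(x^*)=0$, so the point mass at $g$ belongs to $\calP$.

Consider the truncated run that answers the $(k+1)$-st call with
$g^{(k)}$. Its $(k+1)$-st query depends only on $w_1,\dots,w_k$ and the
internal randomness, and the $a_j$ with $j>k$ are orthogonal to these
vectors. By Lemmas~\ref{lem:hide} and~\ref{lem:mask}(iii), it coincides
with the true run with probability tending to one as $d\to\infty$.

The output of the truncated run depends only on $w_1,\dots,w_K$ and the
internal randomness. Given these, the tail $\sum_{j>K}\zeta_jw_j$ of
$x^*$ has a symmetric law. With probability at least $1/2$, the squared
error is therefore at least $\sum_{j>K}\zeta_j^2\ge\frac12q^{2K}D^2$. For
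large $d$, the expected squared error of the true run exceeds
$\frac15q^{2K}D^2$ on average over the family $w$, and hence for some
choice of it.\qed

\end{document}
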